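# Linear Data Reduction with Quantization Constraints: How Many Correlators Does a Sensor Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a known signal of unknown amplitude in Gaussian noise, one correlator output per sensor is a global sufficient statistic. If the noise is dependent across sensors and each sensor must quantize, further correlators may lower the Bayesian risk. We ask whether the number needed to come within $\epsilon$ of the optimal risk, for costs in $[0,1]$, can be bounded independently of the number of samples. For two sensors it can, and the worst-case number is $\Theta(\log^2(1/\epsilon))$. The same correlators serve every prior, cost and quantizer size, and the bound does not depend on how strongly the noise is correlated. For three sensors the worst-case number is at least a fixed power of $1/\epsilon$; we do not determine whether it is finite. For four or more sensors it is infinite for all small $\epsilon$. We construct arbitrarily large networks, with a fixed prior and cost, bounded signal-to-noise ratio and one-bit quantizers, in which the risk rises by an absolute constant as soon as one designated sensor discards two dimensions of its data.

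## I. Introduction

The correlator is the most familiar instance of the sufficiency principle. A receiver that observes a known waveform of unknown amplitude in Gaussian noise may replace its entire record by a single inner product. This remains true when the record is split among sensors, provided the fusion center receives the inner products exactly.

Xu, Zhu and Chen [1] studied what happens when the sensors must quantize. They showed that reduction to global sufficient statistics can then be suboptimal. They also proved that reduction to local sufficient statistics is optimal under conditional independence, extending the optimality of likelihood ratio quantizers [2]. For dependent data, they proved the same for statistics that are sufficient for a hidden variable inducing conditional independence. In their Gaussian example the sensors share one interfering variable, and one sum per sensor is enough. For a general noise covariance, however, their condition requires as many linear statistics as the rank of the cross-covariance, and so may permit no reduction at all.

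This raises a quantitative question: *if a loss of $\epsilon$ in Bayesian risk is acceptable, can each sensor get by with a number of correlators that does not grow with its data?*

The answer depends on the number $K$ of sensors. Consider a scalar amplitude, Gaussian noise and costs in $[0,1]$, and let $\delta_K(k)$ be the worst-case loss with $k$ optimally chosen correlators per sensor. We prove that

$$
\delta_2(k)=e^{-\Theta(\sqrt k)},\qquad \delta_3(k)\ge c\,k^{-16},\qquad \delta_K(k)\ge c\quad (K\ge4),
$$

where $c>0$ is an absolute constant. The upper bound uses correlators chosen without knowledge of the inference task. The lower bounds use binary detection problems with one-bit quantizers, and they hold even when the correlators are tailored to the task.

Several lines of work are related. Optimal quantizers for dependent Gaussian noise can be irregular even with one sample per sensor [3], so our arguments avoid computing them. Exact and approximate sufficient statistics for team decisions are developed in [4], [5]. The comparison of information structures through local operations and shared randomness appears in [6]. Linear preprocessing for mean squared error is studied in [7], [8]. Dimension reduction for correlated Gaussian sources is studied in [9], [10], where the aim is to preserve a joint output distribution with no unknown parameter and no shared randomness. The bound in [10] depends on the correlation and the output alphabet. We know of no earlier bound for the present problem that is uniform in the covariance, and no earlier proof that such a bound can fail.

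The paper is organized as follows. Section II sets up the model. Section III constructs the reduction for two sensors. Section IV proves the lower bounds, and Section V discusses what remains open.

## II. Sufficient Statistics in Gaussian Networks

### A. Model

Sensor $i=1,\dots,K$ observes

$$
\mathbf X_i=\theta\boldsymbol\mu_i+\mathbf Z_i\in\mathbb R^{n_i}.
$$

Here $\theta$ is real, and the stacked noise $\mathbf Z\sim\mathcal N(0,\Sigma)$, with $\Sigma\succ0$, is independent of $\theta$. We call $(\boldsymbol\mu,\Sigma)$ a *network*. A *$k$-reduction* is a collection of statistics $T_i=\mathbf C_i\mathbf X_i$ with $\operatorname{rank}\mathbf C_i\le k$.

A *task* consists of a prior on $\theta$, a cost $d[\theta,\hat\theta]\in[0,1]$ and a number $L$ of quantizer levels. The optimal risks with raw and reduced data are

$$
R=\inf_{\gamma_i,h}E\,d[\theta,h(\gamma_1(\mathbf X_1),\dots,\gamma_K(\mathbf X_K))],\qquad
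R'=\inf_{\gamma_i,h}E\,d[\theta,h(\gamma_1(T_1),\dots,\gamma_K(T_K))].
$$

The $\gamma_i$ are arbitrary measurable $L$-level quantizers, and $h$ is the fusion rule. Define

$$
\delta_K(k)=\sup_{\text{networks}}\ \inf_{k\text{-reductions}}\ \sup_{\text{tasks}}\ (R'-R).
$$

Randomness independent of $(\theta,\mathbf X)$ lowers neither risk, because it can be fixed at a favorable value. In particular, adding a sensor that sees independent noise changes nothing, so $\delta_K(k)$ is nondecreasing in $K$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute, and $\mathrm i=\sqrt{-1}$.

### B. Conditionally Independent Observations

By the factorization theorem, $\boldsymbol\mu_i^T\Sigma_{ii}^{-1}\mathbf X_i$ is locally sufficient, and the $K$ numbers $(\Sigma^{-1}\boldsymbol\mu)_i^T\mathbf X_i$ are globally sufficient. If $\Sigma$ is block diagonal, these statistics coincide, and quantizing them is optimal [1, Theorem 3]. One correlator is then enough.

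### C. Conditionally Dependent Observations

In general, two correlators per sensor give statistics that are both locally and globally sufficient. To control the risk after quantization we use a stronger property.

Say that a reduction *simulates the data within $\epsilon$* if there are a random variable $W$, independent of $(\theta,\mathbf X)$, and maps $\mathbf X_i'=\psi_i(T_i,W)$ with the following property: given any value of $\theta$, the laws of $\mathbf X'$ and $\mathbf X$ are within $\epsilon$ in total variation. The next lemma is the standard simulation argument (cf. [6]).

**Lemma 1.** *If a reduction simulates the data within $\epsilon$, then $R'\le R+\epsilon$ for every task.*

*Proof.* Apply any raw-data quantizers and fusion rule to $\mathbf X'$. The risk changes by at most $\epsilon$. Then fix $W$ at a value whose conditional risk is no larger than the average. ∎

## III. Data Reduction With Two Sensors

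**Theorem 1.** *For every integer $m\ge1$, every two-sensor network has a $(2m^2+3)$-reduction such that, for every task,*

$$
R'-R\le m2^{-m}+5(2/3)^{m/4}.
$$

*Consequently $\delta_2(k)\le Ce^{-c\sqrt k}$.*

We may assume $n_1=n_2$ by appending independent noise samples. This leaves $R$ unchanged, and a reduction of the padded data is a randomization of a reduction of the original data. Local whitening and a singular value decomposition then give

$$
\Sigma=\begin{pmatrix}I&\Gamma\\ \Gamma&I\end{pmatrix},\qquad \Gamma=\operatorname{diag}(\rho_j),\quad 0\le\rho_j<1. \tag{1}
$$

We treat moderate and strong correlations by different methods.

### A. Correlations of Comparable Strength

The first construction uses a block Lanczos decomposition. Its exponential weights are of the kind familiar from decay estimates for banded matrices.

**Lemma 2.** *Suppose that $I+\Gamma$ and $I-\Gamma$ in (1) both have condition number at most $3/2$. Then some $2m$-reduction simulates the data within $2^{-m}$.*

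*Proof.* Let $\mathcal K_j=\operatorname{span}\{\Gamma^l\boldsymbol\mu_i:0\le l<j,\ i=1,2\}$. For $0\le j<m$, let $P_j$ be the orthogonal projection onto $\mathcal K_{j+1}\cap\mathcal K_j^\perp$. Let $P_m$ project onto $\mathcal K_m^\perp$. Since $\Gamma\mathcal K_j\subset\mathcal K_{j+1}$, we have $P_j\Gamma P_l=0$ whenever $|j-l|\ge2$. Put

$$
w_j=4^{j-m},\qquad c_j=\sqrt{1-w_j},\qquad H=\sum_{j=0}^m c_jP_j .
$$

Then $\operatorname{rank}H\le2m$ and $H\boldsymbol\mu_i=c_0\boldsymbol\mu_i$.

We claim that $HAH\preceq A$ for $A=I\pm\Gamma$. Write $A=a(I+N)$ with $a>0$ and $\|N\|\le1/5$. For a vector $x$, set $x_j=P_jx$ and $y_j=\sqrt{w_j}\,|x_j|$. Since $0\le1-c_jc_{j+1}\le w_{j+1}=2\sqrt{w_jw_{j+1}}$,

$$
\begin{aligned}
a^{-1}x^T(A-HAH)x&=\sum_jw_j\big(|x_j|^2+x_j^TNx_j\big)+2\sum_j(1-c_jc_{j+1})\,x_j^TNx_{j+1}\\
&\ge\tfrac45\sum_jy_j^2-\tfrac45\sum_jy_jy_{j+1}\ \ge\ 0 .
\end{aligned}
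$$

Let $B=c_0^{-1}\operatorname{diag}(H,H)$, so that $B\boldsymbol\mu=\boldsymbol\mu$. In sum and difference coordinates, $\Sigma$ becomes $\operatorname{diag}(I+\Gamma,I-\Gamma)$ and $B$ is unchanged. The claim therefore gives $B\Sigma B\preceq c_0^{-2}\Sigma$. Hence $S=\Sigma^{-1/2}B\Sigma B\Sigma^{-1/2}$ has rank at most $4m$, and its eigenvalues are at most $1+\kappa$, where $\kappa=c_0^{-2}-1\le\frac43 4^{-m}$.

The sensors keep $H\mathbf X_i$ and form $\mathbf X'=B\mathbf X+W$, where

$$
W\sim\mathcal N\big(0,\Sigma^{1/2}(I-S)_+\Sigma^{1/2}\big)
$$

and $(\cdot)_+$ denotes the positive part. Given $\theta$, the mean of $\mathbf X'$ is correct. Its whitened covariance differs from $I$ in at most $4m$ eigenvalues, each lying in $[1,1+\kappa]$. The Kullback–Leibler divergence from the law of $\mathbf X$ is thus at most $2m(\kappa-\ln(1+\kappa))\le m\kappa^2$. By Pinsker's inequality, the total variation distance is at most $\kappa\sqrt{m/2}\le2^{-m}$. ∎

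### B. Nearly Perfect Correlations

The ratios among the numbers $1-\rho_j$ can be arbitrarily large, so Lemma 2 alone gives no uniform bound. But very strong correlation allows the sensors to agree exactly on a rounded value. We use dithered rounding [11] for this purpose.

**Lemma 3.** *If $1-\rho_j\le\tau$ for all $j$, then some $3$-reduction simulates the data within $5\tau^{1/4}$.*

*Proof.* Assume $\tau\le1/2$, as otherwise the claim is trivial. Replace $\mathbf X_2$ by $\Gamma^{-1}\mathbf X_2$. Then

$$
\mathbf D:=\mathbf X_2-\mathbf X_1=\theta\mathbf b+\Lambda\mathbf Z'
$$

for some vector $\mathbf b$. Here $\mathbf Z'$ is standard Gaussian and independent of $(\theta,\mathbf Z_1)$, and $\Lambda^2=\Gamma^{-2}-I\preceq t^2I$ with $t=\sqrt{6\tau}$.

Let $P$ project orthogonally onto $\operatorname{span}(\boldsymbol\mu_1,\mathbf b)$. Let $\mathbf g=\Lambda^{-2}\mathbf b/(\mathbf b^T\Lambda^{-2}\mathbf b)$, with $\mathbf g=0$ if $\mathbf b=0$. Define

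$$
\mathbf X^\circ=(I-P)\mathbf X_1,\qquad \mathbf D^\circ=\mathbf D-\mathbf b\,\mathbf g^T\mathbf D .
$$

Given $\theta$, the variables $P\mathbf X_1$, $\mathbf X^\circ$, $\mathbf g^T\mathbf D$ and $\mathbf D^\circ$ are uncorrelated, hence independent. The laws of $\mathbf X^\circ$ and $\mathbf D^\circ$ are centered and do not depend on $\theta$, and $\operatorname{Cov}(\mathbf D^\circ)\preceq t^2I$.

Sensor $i$ keeps $P\mathbf X_i$ and $\mathbf g^T\mathbf X_i$, and computes

$$
\mathbf Y_i=P\mathbf X_i-\mathbf b\,\mathbf g^T\mathbf X_i .
$$

These vectors lie in the range of $P$, which has dimension at most two, and $\mathbf Y_2-\mathbf Y_1=P\mathbf D^\circ$. Both sensors round to the same uniformly shifted square grid of mesh $\ell$ in that range, obtaining $\hat{\mathbf Y}_i$. Then $\Pr(\hat{\mathbf Y}_1\ne\hat{\mathbf Y}_2)\le2t/\ell$. The error $\mathbf J=\hat{\mathbf Y}_1-\mathbf Y_1$ is uniform on a centered grid cell and independent of the data.

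Using shared independent copies $\tilde{\mathbf X}^\circ$ and $\tilde{\mathbf D}^\circ$, the sensors output

$$
\mathbf X_1'=\hat{\mathbf Y}_1+\mathbf b\,\mathbf g^T\mathbf X_1+\tilde{\mathbf X}^\circ,\qquad
\mathbf X_2'=\hat{\mathbf Y}_2+\mathbf b\,\mathbf g^T\mathbf X_2+\tilde{\mathbf X}^\circ+\tilde{\mathbf D}^\circ .
$$

Replacing $\hat{\mathbf Y}_2$ by $\hat{\mathbf Y}_1$ changes the law by at most $2t/\ell$. After this replacement, $(\mathbf X_1',\mathbf X_2'-\mathbf X_1')$ has the conditional law of $(\mathbf X_1+\mathbf J,\mathbf D)$. Given $\theta$, the vector $\mathbf X_1$ has identity covariance and is independent of $\mathbf D$. Removing $\mathbf J$ therefore changes the law by at most $E|\mathbf J|/\sqrt{2\pi}\le\ell$. With $\ell=\sqrt t$, the total error is at most $3\sqrt t\le5\tau^{1/4}$. ∎

### C. Combining the Two Reductions

*Proof of Theorem 1.* For $l=0,\dots,m-1$, group the coordinates with $(2/3)^{l+1}<1-\rho_j\le(2/3)^l$. Each of these groups satisfies the hypothesis of Lemma 2. The remaining coordinates satisfy that of Lemma 3 with $\tau=(2/3)^m$.

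The groups are independent given $\theta$, so we can simulate them separately and add the errors. Each sensor keeps at most $2m\cdot m+3$ statistics. Lemma 1 completes the proof. ∎

## IV. Limits of Data Reduction With One-Bit Quantizers

A lower bound must account for all quantizers and all fusion rules. We first construct a detection problem in which only the product of the transmitted bits matters.

### A. A Detection Problem

Let $\mathbf V=(\mathbf V_1,\dots,\mathbf V_K)$, $K\le4$, be centered Gaussian, with each $\mathbf V_i$ having a density. Let $\vartheta=\sum_i\mathbf a_i^T\mathbf V_i$ have variance at most one. For $0<\omega\le2$, define

$$
\beta=\sup_{|f_i|\le1}\Big|E\Big[e^{-\mathrm i\omega\vartheta^2}\prod_if_i(\mathbf V_i)\Big]\Big|, \tag{2}
$$

where the $f_i$ are complex valued. Let $\beta_k$ be the same supremum when $f_1$ may depend only on $\mathbf a_1^T\mathbf V_1$ and $k$ further linear forms in $\mathbf V_1$, of any choice. In both suprema we may take $|f_i|=1$, by optimizing one function at a time.

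The next lemma is a Gaussian version of the masking device that converts Bell inequalities into communication problems [12].

**Lemma 4.** *Suppose $\beta-\beta_k\ge\Delta>0$. There are $\sigma>0$, depending only on $\Delta$, and a network with $n_i=\dim\mathbf V_i+1$ and $\boldsymbol\mu^T\Sigma^{-1}\boldsymbol\mu\le\sigma^{-6}$, with the following property. For $L=2$, the prior $\mathcal N(0,\operatorname{Var}\vartheta+K\sigma^2+\sigma^6)$, and the cost*

$$
d[\theta,\hat\theta]=\tfrac12\big[1-\hat\theta\cos(\omega\theta^2+\theta/\sigma^2)\big],\qquad\hat\theta\in\{-1,1\}, \tag{3}
$$

*every linear reduction with $\operatorname{rank}\mathbf C_1\le k$ has $R'-R\ge\frac14(2/\pi)^K\Delta$.*

The risk for (3) is the probability of error in deciding a binary hypothesis whose conditional mean given $\theta$ is the cosine in (3).

*Proof.* Let $Y_1,\dots,Y_K,\zeta$ be independent standard Gaussians, independent of $\mathbf V$. Set

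$$
\mathbf X_i=(\mathbf V_i,Y_i),\qquad\theta=\vartheta+\sigma\sum_iY_i+\sigma^3\zeta .
$$

Joint Gaussianity gives $\mathbf X=\theta\boldsymbol\mu+\mathbf Z$ with $\mathbf Z$ independent of $\theta$. We deal with a possibly singular $\Sigma$ at the end. Below, $o(1)$ refers to $\sigma\to0$ and is uniform in everything else.

The phase in (3) differs by $O(\sigma)$ in $L^1$ from

$$
\Psi=\omega\vartheta^2+\vartheta/\sigma^2+\sum_iY_i/\sigma .
$$

For quantizer outputs $U_i\in\{-1,1\}$, the risk is therefore

$$
\tfrac12-\tfrac12\operatorname{Re}E[e^{-\mathrm i\Psi}h(U)]+o(1).
$$

Expand $h(U)=\sum_Ah_A\prod_{i\in A}U_i$ over subsets $A$ of the sensors, where $|h_A|\le1$. A term that omits a sensor contains the factor $Ee^{-\mathrm iY_i/\sigma}=o(1)$. For the full product,

$$
E\Big[e^{-\mathrm i\Psi}\prod_iU_i\Big]=E\Big[e^{-\mathrm i\omega\vartheta^2}\prod_iF_i\Big],\qquad
F_i=e^{-\mathrm i\mathbf a_i^T\mathbf V_i/\sigma^2}E\big[U_ie^{-\mathrm iY_i/\sigma}\mid\mathbf V_i\big].
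$$

The law of $Y_i/\sigma$ modulo $2\pi$ tends to the uniform law in total variation. Hence

$$
|F_i|\le\sup_\phi E|\cos(Y_i/\sigma+\phi)|=2/\pi+o(1).
$$

If $U_1$ depends on $k$ linear forms in $(\mathbf V_1,Y_1)$, then $F_1$ has the dependence permitted in $\beta_k$. Thus

$$
R'\ge\tfrac12-\tfrac12(2/\pi)^K\beta_k-o(1).
$$

For the raw data, take $f_i=e^{\mathrm i\phi_i}$ such that the expectation in (2) is real and at least $\beta-\sigma$. Use

$$
U_i=\operatorname{sign}\cos\big(Y_i/\sigma+\mathbf a_i^T\mathbf V_i/\sigma^2+\phi_i(\mathbf V_i)\big),\qquad h(U)=\prod_iU_i .
$$

Then $F_i=(2/\pi)f_i+o(1)$, and so $R\le\frac12-\frac12(2/\pi)^K\beta+o(1)$. Fix $\sigma$ so that the two bounds differ by at least $\frac13(2/\pi)^K\Delta$.

Finally, add independent white noise of small variance to every sample, which makes $\Sigma\succ0$. A linear reduction of the noisy data is a randomization of the same reduction of the clean data, so the lower bound on $R'$ persists. Each $\mathbf X_i$ has a density and translation is continuous in $L^1$. The risk of the raw-data quantizers above therefore changes arbitrarily little. Since $\operatorname{Var}(\theta\mid\mathbf X)\ge\sigma^6$, we have $\boldsymbol\mu^T\Sigma^{-1}\boldsymbol\mu\le\sigma^{-6}$. ∎

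### B. Two and Three Sensors

**Theorem 2.** *For all $k\ge1$,*

$$
\delta_2(k)\ge e^{-C\sqrt k},\qquad\delta_3(k)\ge c\,k^{-16}.
$$

*Both bounds are witnessed by tasks with $L=2$ that are chosen before the reduction.*

Together with Theorem 1, this shows that $\Theta(\log^2(1/\epsilon))$ correlators are necessary and sufficient for two sensors. The idea is that, for small $\omega$, good functions in (2) must follow the best additive approximation of $\vartheta^2$. That approximation can involve quadratic forms of high rank.

**Lemma 5.** *Let $K\le3$, $\operatorname{Cov}(\mathbf V_i)=I$ and $\operatorname{Cov}(\mathbf V)\succeq\lambda I$ with $0<\lambda\le1$. Put $\Gamma_{ij}=\operatorname{Cov}(\mathbf V_i,\mathbf V_j)$ and $\mathbf b_i=\operatorname{Cov}(\mathbf V_i,\vartheta)$. Suppose that symmetric matrices $Q_i$ satisfy*

$$
\sum_j\Gamma_{ij}Q_j\Gamma_{ji}=\mathbf b_i\mathbf b_i^T\quad\text{for all }i, \tag{4}
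$$

*and that $Q_1$ has $k+2$ singular values of size at least $\nu\in(0,1]$. Then $\beta-\beta_k\ge c\lambda^5\nu^4$ for some $\omega\le1/2$.*

*Proof.* Let $q_i=\mathbf V_i^TQ_i\mathbf V_i-\operatorname{tr}Q_i$ and $\xi=\vartheta^2-E\vartheta^2-\sum_iq_i$. Equation (4) says that $E[\xi\mid\mathbf V_i]=0$ for each $i$. Thus $\xi$ is orthogonal to $\sum_iq_i$, and $\|\xi\|_2\le\sqrt2$. Gaussian hypercontractivity for quadratic polynomials gives $\|\xi\|_4\le3\|\xi\|_2$ [13]. The choice $f_i=e^{\mathrm i\omega q_i}$ shows that $\beta\ge\operatorname{Re}Ee^{-\mathrm i\omega\xi}$.

Now take unimodular $f_i$ permitted in $\beta_k$. Put $g_i=f_ie^{-\mathrm i\omega q_i}$ and $G=\prod_ig_i$. After a constant phase change, the modulus in (2) equals $v=E[e^{-\mathrm i\omega\xi}G]$. Let $\eta=\|G-1\|_2$, so that $\operatorname{Re}E(1-G)=\eta^2/2$. Taylor's formula gives

$$
\beta-v\ge\operatorname{Re}E[e^{-\mathrm i\omega\xi}(1-G)]\ge\tfrac12\eta^2-\omega|E[\xi G]|-C\omega^2\eta . \tag{5}
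$$

We first bound $E[\xi G]$. Write $\mathbf V=\mathbf V'+\sqrt\lambda\,\mathbf N$, with $\mathbf N$ standard Gaussian and independent of $\mathbf V'$. Resample the block $\mathbf N_i$, and mark the resulting variables by tildes. The vectors $\mathbf V_i$ and $\tilde{\mathbf V}_i$ have cross-covariance $(1-\lambda)I$, so the Hermite expansion gives

$$
2\lambda\operatorname{Var}g_i\le E|g_i-\tilde g_i|^2=E|G-\tilde G|^2\le2\operatorname{Var}G\le2\eta^2 . \tag{6}
$$

Expand $G$ using $g_i=Eg_i+g_i^\circ$. Terms with at most one centered factor are orthogonal to $\xi$. Each other term contributes at most $2\|\xi\|_4\|g_i^\circ\|_2\|g_j^\circ\|_4$ for some $i\ne j$, and $\|g_j^\circ\|_4^2\le2\|g_j^\circ\|_2$. Hence

$$
|E[\xi G]|\le C\lambda^{-3/4}\eta^{3/2}. \tag{7}
$$

Next we bound $\eta$ from below. Since $f_1$ depends on at most $k+1$ linear forms, it is constant along some unit vector $\mathbf z$ with $|Q_1\mathbf z|\ge\nu$. Obtain $\hat{\mathbf V}_1$ by resampling the component of $\mathbf V_1$ along $\mathbf z$. The change in $q_1$ is

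$$
\mathbf z^T(\mathbf V_1-\hat{\mathbf V}_1)\cdot\mathbf z^TQ_1(\mathbf V_1+\hat{\mathbf V}_1).
$$

The two factors are independent centered Gaussians, with variances $2$ and at least $2\nu^2$. Therefore, for $\omega\le1/2$,

$$
\operatorname{Var}g_1\ge\tfrac12E|g_1(\mathbf V_1)-g_1(\hat{\mathbf V}_1)|^2\ge1-(1+4\omega^2\nu^2)^{-1/2}\ge\omega^2\nu^2 .
$$

By (6), $\eta\ge\sqrt\lambda\,\omega\nu$. Substituting this and (7) into (5) yields

$$
\beta-v\ge\eta^2\Big(\tfrac12-C\omega^{1/2}\lambda^{-1}\nu^{-1/2}-C\omega\lambda^{-1/2}\nu^{-1}\Big).
$$

Take $\omega=c\lambda^2\nu$ with $c$ small enough. Then $\beta-v\ge\eta^2/4\ge c^2\lambda^5\nu^4/4$. ∎

*Proof of Theorem 2.* In each case we specify $\operatorname{Cov}(\mathbf V)$ and $\mathbf b=(\mathbf b_i)$, and set $\vartheta=\mathbf b^T\operatorname{Cov}(\mathbf V)^{-1}\mathbf V$.

*Two sensors.* The correlations approach one geometrically, as in Newman's rational approximation of $|x|$ [14]. Let $n=k+2$ and $z_j=\tanh(j/\sqrt n)$ for $1\le j\le n$. Set

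$$
\Gamma_{12}=\operatorname{diag}(\sqrt{z_j}),\qquad(\mathbf b_1)_j=\sqrt{(1-z_j^2)/(2n)},\qquad\mathbf b_2=0 .
$$

Then $\operatorname{Var}\vartheta=\sum_j(1+z_j)/(2n)\le1$. We may take $\lambda=1-\sqrt{z_n}\ge\frac12e^{-2\sqrt n}$. Equation (4) is solved by $Q_2=-\Gamma_{12}Q_1\Gamma_{12}$ and

$$
(Q_1)_{jl}=\frac{(\mathbf b_1)_j(\mathbf b_1)_l}{1-z_jz_l}=\frac1{2n}\operatorname{sech}\frac{j-l}{\sqrt n}.
$$

The eigenvalues of this Toeplitz matrix are at least the minimum of its symbol. By Poisson summation, the symbol at $|\phi|\le\pi$ equals

$$
\frac{\pi}{2\sqrt n}\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi\sqrt n(\phi+2\pi l)}2\ \ge\ n^{-1/2}e^{-\pi^2\sqrt n/2}=:\nu .
$$

Lemmas 4 and 5 now give $\delta_2(k)\ge e^{-C\sqrt k}$.

*Three sensors.* Let $m$ be the least integer with $2^{m-2}\ge k+2$. Call $w=(i_0,\dots,i_l)$ a *word of length $l$* if its letters lie in $\{1,2,3\}$, $i_0=1$, and consecutive letters differ. The words of length at most $m$ form a binary tree under extension by one letter.

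Give $\mathbf V$ one coordinate for each node, with covariance equal to $I$ plus one quarter of the adjacency matrix. Sensor $i$ holds the nodes that end in $i$. Then $\operatorname{Cov}(\mathbf V_i)=I$, and $\lambda=1/4$ is valid because all degrees are at most three. Let $\mathbf b$ be $1/2$ at the root and zero elsewhere, so that $\operatorname{Var}\vartheta\le1$.

For $i\ne j$, each row and column of $\Gamma_{ij}$ has at most two nonzero entries. Thus $\|\Gamma_{ij}\|\le1/2$, and the Neumann series for (4) converges. It gives

$$
Q_1=\sum_w(-1)^{l}\,\mathbf v_w\mathbf v_w^T,\qquad\mathbf v_w=\Gamma_{i_li_{l-1}}\cdots\Gamma_{i_1i_0}\mathbf b_1,
$$

where the sum runs over words of all lengths $l$ that end in $1$.

The vector $\mathbf v_w$ is supported on depths with the same parity as $l$. When $l=m$, its restriction to depth $m$ is $\frac124^{-m}$ times the indicator of $w$. Hence the principal submatrix of $(-1)^mQ_1$ at depth $m$ dominates $\frac1416^{-m}I$. This submatrix has at least $2^{m-2}$ rows. By interlacing, Lemma 5 applies with $\nu=\frac1416^{-m}\ge ck^{-4}$, and Lemma 4 finishes the proof. ∎

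### C. Four Sensors

In Theorem 2 the gap shrinks with $k$, and the task changes with $k$. With four sensors, one task gives a constant gap in every dimension.

**Theorem 3.** *There are absolute constants $c,C>0$ and a single task, with a Gaussian prior, a cost of the form (3) and $L=2$, such that the following holds. For every $n\ge2$ there is a four-sensor network with*

$$
n_1=n+1,\qquad n_2=n_3=n_4=n+2,\qquad\boldsymbol\mu^T\Sigma^{-1}\boldsymbol\mu\le C,
$$

*in which every linear reduction with $\operatorname{rank}\mathbf C_1\le n-1$ has $R'\ge R+c$. In particular, $\delta_K(k)\ge c$ for all $k$ and all $K\ge4$.*

The other three sensors may keep all of their data. The construction is a real analogue of multiplicative secret sharing [15], in which the square of the secret is a sum of locally computed terms. The converse uses multiplicative differences, as in low-degree testing [16].

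*Proof.* For $x=(x_0,\dots,x_n)$ and $y=(y_0,\dots,y_n)$, define

$$
r_j=x_{j-1}+y_j\quad(1\le j\le n),\qquad s=x+y,\qquad\vartheta=x_n-y_0 .
$$

The map $(x,y)\mapsto(\vartheta,s,r)$ is a linear bijection. Indeed, $s=0$ and $r=0$ force $y=-x$ with $x$ constant, and then $\vartheta=2x_0$.

Let $\vartheta\sim\mathcal N(0,1)$, and let all entries of $s$ and $r$ be $\mathcal N(0,M^2)$ with $M^2=17n^3$, all mutually independent. Take

$$
(\mathbf V_1,\mathbf V_2,\mathbf V_3,\mathbf V_4)=(r,s,x,y),\qquad\omega=\pi/2,\qquad\mathbf a_1=0 .
$$

By Lemma 4, it suffices to prove that $\beta=1$ and $\beta_{n-1}\le1-c$.

*Step 1: the raw data.* In the expression

$$
\sum_{j=1}^nr_jr_{n+1-j}-\sum_{j=0}^ns_js_{n-j},
$$

all products of an $x$ entry and a $y$ entry cancel except $-2x_ny_0$. The expression therefore differs from $\vartheta^2$ by a function of $x$ plus a function of $y$. So $\vartheta^2$ is a sum of four local functions, and $\beta=1$.

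*Step 2: second differences.* Let the $f_i$ be unimodular, with $f_1$ constant along some nonzero vector $z\in\mathbb R^n$. Put

$$
\Phi=e^{-\mathrm i\pi\vartheta^2/2}f_1(r)f_2(s)f_3(x)f_4(y),
$$

normalized so that $E\Phi\ge0$. Let $\epsilon=\|\Phi-1\|_2$ and $\eta=4e^{5/2}\epsilon$. Since $E\Phi=1-\epsilon^2/2$, we must bound $\eta$ below by an absolute constant. We may assume that $\eta$ is small.

For a function $f$, write

$$
\partial_{u,v}f(t)=f(t+u+v)\,\overline{f(t+u)}\,\overline{f(t+v)}\,f(t).
$$

Define

$$
A(u,v)=E\,\partial_{u,v}f_2(s),\qquad B(p,p')=E\,\partial_{p,p'}f_1(r).
$$

Both functions are symmetric in their two arguments. They are continuous because translation is continuous in $L^1$.

Call $(u,v)$ *admissible* if $u,v\in[-n,n]^{n+1}$ and $|u_n|,|v_0|\le1$. Write $u^-=(u_0,\dots,u_{n-1})$ and $v^+=(v_1,\dots,v_n)$. Both lie in $\mathcal C=[-n,n]^n$, whose coordinates we index by $1,\dots,n$.

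Fix $w\in\mathcal C$ and shift $r$ by $w$, keeping $(\vartheta,s)$ fixed. Then shift $(x,y)$ by one of $(0,0)$, $(u,0)$, $(0,v)$, $(u,v)$. In whitened coordinates, each of the four total displacements has squared length at most

$$
4+\frac{4n^2(n+1)+9n^3}{M^2}\le5 .
$$

The likelihood ratio of such a Gaussian shift has $L^2$ norm at most $e^{5/2}$. By Cauchy–Schwarz, each shifted copy of $\Phi$ is within $\eta/4$ of $1$ in $L^1$.

Multiply the four copies, conjugating the middle two. The factors $f_3$ and $f_4$ cancel, leaving

$$
E\big|e^{\mathrm i\pi u_nv_0}\,\partial_{u,v}f_2(s)\,\partial_{u^-,v^+}f_1(r+w)-1\big|\le\eta .
$$

Since $s$ and $r$ are independent, Jensen's inequality gives

$$
E\big|e^{\mathrm i\pi u_nv_0}\,\partial_{u^-,v^+}f_1(r+w)-\overline{A(u,v)}\big|\le\eta .
$$

It follows that, for admissible $(u,v)$ and for $p,p',w\in\mathcal C$,

$$
\big|e^{\mathrm i\pi u_nv_0}B(u^-,v^+)-\overline{A(u,v)}\big|\le\eta, \tag{8}
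$$

$$
E\big|\partial_{p,p'}f_1(r+w)-B(p,p')\big|\le2\eta . \tag{9}
$$

*Step 3: a real phase.* By (9), $|B|\ge1-2\eta$ on $\mathcal C^2$. So $B$ has a unique continuous argument $\phi$ there with $\phi(0,0)=0$, and uniqueness makes $\phi$ symmetric.

We use the following fact for small $\eta$. If a continuous function on a connected set vanishes somewhere and stays within $O(\eta)$ of $2\pi\mathbb Z$, then it is $O(\eta)$ throughout.

The identity

$$
\partial_{p+w,p'}f_1(r)=\partial_{p,p'}f_1(r+w)\,\partial_{w,p'}f_1(r)
$$

and (9) give $|B(p+w,p')-B(p,p')B(w,p')|\le2\eta$. Hence, whenever $p,w,p+w,p'\in\mathcal C$,

$$
\phi(p+w,p')=\phi(p,p')+\phi(w,p')+O(\eta). \tag{10}
$$

Let $\mathbf e_j$ denote unit coordinate vectors, and put $\phi_{j,l}(\alpha,\alpha')=\phi(\alpha\mathbf e_j,\alpha'\mathbf e_l)$ for $1\le j,l\le n$. Set $\phi_{j,l}=0$ if $j=0$ or $l=n+1$.

For $0\le j\le n-1$ and $1\le l\le n$, apply (8) to $(u,v)=(\alpha\mathbf e_j,\alpha'\mathbf e_l)$ and to the same pair in reverse order. The symmetry of $A$ and $B$ gives

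$$
\phi_{j+1,l}(\alpha,\alpha')=\phi_{j,l+1}(\alpha,\alpha')+\pi\alpha\alpha'\,\mathbf 1_{\{(j,l)=(0,n)\}}+O(\eta). \tag{11}
$$

This holds for $|\alpha|,|\alpha'|\le n$, subject to $|\alpha|\le1$ if $j=0$ and $|\alpha'|\le1$ if $l=n$.

*Step 4: the phase detects every direction.* Take $j=0$ or $l=n$ in (11). Then use (10) to split each restricted argument into $n$ equal parts. For all $|\alpha|,|\alpha'|\le n$, this gives

$$
\phi_{1,l}=O(n\eta)\quad(l<n),\qquad\phi_{j,n}=O(n\eta)\quad(j>1).
$$

At the corner, splitting both arguments gives $\phi_{1,n}(n,n)=\pi n^2+O(n^2\eta)$.

The remaining cases of (11) move an entry along its antidiagonal, at a cost of $O(\eta)$ per step. At most $n$ steps reach the boundary. Therefore

$$
\phi_{j,l}(\alpha,\alpha')=O(n\eta)\quad(j+l\ne n+1),\qquad\phi_{j,n+1-j}(n,n)=\pi n^2+O(n^2\eta). \tag{12}
$$

Scale $z$ so that $\max_j|z_j|=z_{j_0}=n$, and let $l=n+1-j_0$. Since $f_1$ is constant along $z$, we have $B(tz,n\mathbf e_l)=1$ for $0\le t\le1$. By continuity, $\phi(z,n\mathbf e_l)=0$. Equations (10) and (12) now give

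$$
0=\sum_{j=1}^n\phi_{j,l}(z_j,n)+O(n\eta)=\pi n^2+O(n^2\eta).
$$

Thus $\eta\ge c$, and $\beta_{n-1}\le1-c'$ for an absolute constant $c'>0$.

Neither $\omega$, $\operatorname{Var}\vartheta$ nor $c'$ depends on $n$. Lemma 4 therefore supplies the same task and the same signal-to-noise bound for every $n$. ∎

## V. Conclusion and Discussions

For a scalar amplitude in Gaussian noise, two correlators per sensor always give local and global sufficiency. What must be kept before quantization depends on the size of the network. Two sensors need $\Theta(\log^2(1/\epsilon))$ correlators in the worst case to come within $\epsilon$ for all costs in $[0,1]$. Four sensors may need almost all of their data, even though each sends only one bit.

The lower bounds concern linear reduction. In Theorem 3, the quantizers we construct use a quadratic statistic at each sensor, so a nonlinear front end can avoid the obstruction. The lower bounds also rely on an oscillating cost, and the constant in Theorem 3 is small and has not been optimized. We make no claim that the same losses occur for squared error.

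The three-sensor case is settled only in part. Theorem 2 rules out the polylogarithmic bound that holds for two sensors, but we do not know whether $\delta_3(k)$ tends to zero.

## References

[1] G. Xu, S. Zhu, and B. Chen, "Decentralized data reduction with quantization constraints," arXiv:1306.1187, 2013.

[2] J. N. Tsitsiklis, "Extremal properties of likelihood-ratio quantizers," *IEEE Trans. Commun.*, 1993.

[3] P. Willett, P. F. Swaszek, and R. S. Blum, "The good, bad and ugly: Distributed detection of a known signal in dependent Gaussian noise," *IEEE Trans. Signal Process.*, 2000.

[4] J. Wu, *Sufficient Statistics for Team Decision Problems*, Ph.D. dissertation, Stanford University, 2013.

[5] A. Lemon and S. Lall, "Approximate sufficient statistics for team decision problems," *AAAI Spring Symposium Series*, 2016.

[6] E. Lehrer, D. Rosenberg, and E. Shmaya, "Signaling and mediation in games with common interests," *Games Econ. Behav.*, 2010.

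[7] I. D. Schizas, G. B. Giannakis, and Z.-Q. Luo, "Distributed estimation using reduced-dimensionality sensor observations," *IEEE Trans. Signal Process.*, 2007.

[8] N. Shlezinger, Y. C. Eldar, and M. R. D. Rodrigues, "Hardware-limited task-based quantization," arXiv:1807.08305, 2018.

[9] A. De, E. Mossel, and J. Neeman, "Non interactive simulation of correlated distributions is decidable," arXiv:1701.01485, 2017.

[10] B. Ghazi, P. Kamath, and P. Raghavendra, "Dimension reduction for polynomials over Gaussian space and applications," arXiv:1708.03808, 2017.

[11] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Trans. Commun. Technol.*, 1964.

[12] Č. Brukner, M. Żukowski, J.-W. Pan, and A. Zeilinger, "Bell's inequalities and quantum communication complexity," *Phys. Rev. Lett.*, 2004.

[13] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

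[14] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, 1964.

[15] R. Cramer, I. Damgård, and U. Maurer, "General secure multi-party computation from any linear secret-sharing scheme," *EUROCRYPT*, 2000.

[16] N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn, and D. Ron, "Testing Reed–Muller codes," *IEEE Trans. Inf. Theory*, 2005.
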